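\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{A short proof of weak convergence of the alternating split Bregman
algorithm in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Moradifam and Nachman
on weak convergence of the alternating split Bregman algorithm in Hilbert
spaces. One step of the algorithm, viewed as a map on pairs $(b,d)$, is
nonexpansive on the whole product space. Opial's classical argument therefore
applies directly to the iterates. The proof needs no reduction to
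Douglas--Rachford splitting and no passage to a weak limit in a subdifferential
inclusion. Svaiter's theorem, on which the original proof rests, is obtained as
a by-product, and so is convergence in the presence of summable errors.
\end{abstract}

\section{Introduction}

The alternating split Bregman algorithm of Goldstein and Osher \cite{GO} is a
form of the alternating direction method of multipliers \cite{GM,GlM} that is
widely used in imaging. Its convergence in finite dimensions was studied by
Cai, Osher and Shen \cite{COS} and by Setzer \cite{Se}. Moradifam and Nachman
\cite{MN}, motivated by least gradient problems in conductivity imaging, proved
weak convergence in arbitrary Hilbert spaces. The purpose of this paper is to
give a simpler proof of their main theorem.

Throughout, $L:H_1\to H_2$ is a bounded linear operator between real Hilbert
spaces, $g:H_1\to\R\cup\{\infty\}$ and $f:H_2\to\R\cup\{\infty\}$ are proper,
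convex and lower semicontinuous, and $\lambda>0$. The primal problem and its
Fenchel dual are
\[
(P)\quad \min_{u\in H_1}\,\{g(u)+f(Lu)\},\qquad\quad
(D)\quad \max_{p\in H_2}\,\{-g^*(-L^*p)-f^*(p)\}.
\]
\emph{We always assume that $(P)$ and $(D)$ have solutions and the same optimal
value.} This value is then finite. The same standing assumption is made in
\cite[Section 2]{MN}, where equality of the values is secured by a constraint
qualification.

\medskip
\noindent\textbf{Alternating split Bregman algorithm.}
Choose $b^0,d^0\in H_2$. For $k\ge 0$:
\begin{enumerate}
\item take any $u^{k+1}$ minimizing
$g(u)+\frac{\lambda}{2}\|b^k+Lu-d^k\|^2$ over $u\in H_1$;
\item take the $d^{k+1}$ minimizing
$f(d)+\frac{\lambda}{2}\|b^k+Lu^{k+1}-d\|^2$ over $d\in H_2$;
\item put $b^{k+1}=b^k+Lu^{k+1}-d^{k+1}$.
\end{enumerate}

Only the first minimization can fail to have a solution. We shall want to
perform it starting from an arbitrary pair $(b,d)$.

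\begin{definition}
The algorithm is \emph{everywhere defined} if
$u\mapsto g(u)+\frac{\lambda}{2}\|Lu+c\|^2$ attains its minimum for every
$c\in H_2$.
\end{definition}

\begin{proposition}\label{prop}
Each of the following conditions implies that the algorithm is everywhere
defined:
\begin{enumerate}
\item[\rm(a)] $\partial\big(g^*\circ(-L^*)\big)(p)=-L\,\partial g^*(-L^*p)$ for
all $p\in H_2$;
\item[\rm(b)] $L^*L:H_1\to H_1$ is surjective.
\end{enumerate}
\end{proposition}

This proposition and the following theorem are proved in Section 2.

\begin{theorem}[Moradifam and Nachman]\label{main}
Assume {\rm(a)} or {\rm(b)}. For any $b^0,d^0$ and any choice of the minimizers
$u^k$, the sequences $b^k$ and $d^k$ have weak limits $\hat b$ and $\hat d$, and
\begin{equation}\label{sum}
\sum_{k=0}^\infty\|Lu^{k+1}-d^k\|^2<\infty ,
\end{equation}
so that $Lu^{k+1}-d^k\to0$ in norm. The point $\lambda\hat b$ solves $(D)$, and
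$\hat d=L\hat u$ for a solution $\hat u$ of $(P)$. If $L$ is injective, then
$\hat u$ is determined by $\hat d$, and $u^k$ has no weak cluster point other
than $\hat u$. In case {\rm(b)}, $L$ is injective and $u^k$ converges weakly to
$\hat u$.
\end{theorem}

Case (a) is the main theorem of \cite{MN}, Theorem 2.6 there, and case (b) is
their Theorem 1.1. Our statement is slightly stronger: in case (a) the existence
of the iterates is not assumed, and in case (b) we record the convergence of
$u^k$. Theorem 1.2 of \cite{MN}, on the objective values when $f$ is continuous,
is a separate result which we do not reprove (but see Remark \ref{run}).

The proof in \cite{MN} identifies the algorithm with Douglas--Rachford splitting
for $(D)$, following \cite{Se}; this link goes back to Gabay \cite{G}. The
theorem of Lions and Mercier \cite{LM} then gives weak convergence of the sum
$b^k+d^k$. The difficulty is to separate the two summands, since resolvents are
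not weakly continuous, and for this \cite{MN} quotes Svaiter's theorem
\cite{S1}. Shorter proofs of that theorem were found by Bauschke \cite{B2}, by
Bauschke and Moursi \cite{BM}, and by Svaiter \cite{S2}. All three contain a
separate argument showing that weak cluster points lie in the graphs of two
maximal monotone operators. It is a multi-operator demiclosedness principle in
\cite{B2}, Proposition 6.1 in \cite{BM}, and an appeal to \cite{B1} in
\cite{S2}. Another route is the theory of proximal point methods with degenerate
preconditioners \cite{BCLN}. The direct analysis of Bo\c{t} and Csetnek
\cite{BoC} passes to the limit by means of maximal monotonicity of a
primal--dual operator, and for the present algorithm it requires (b).

The proof below dispenses with any such argument. We show that the map
\[
T:(b^k,d^k)\longmapsto(b^{k+1},d^{k+1})
\]
is nonexpansive on all of $H_2\times H_2$. The few lines of Opial \cite{O} that
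are normally applied to $b^k+d^k$ can then be applied to the pair $(b^k,d^k)$,
and nothing is left to separate.

Two cases of the underlying inequality, Lemma \ref{key}, are known. When one of
the two points compared is a solution, it is a form of the usual Lyapunov
estimate for the method; see \cite[Appendix A]{Boyd} and \cite[Lemma 3.1]{S2}.
When both points lie on the graph $\{(b,d):\lambda b\in\partial f(d)\}$, it is
contained, in Douglas--Rachford notation, in \cite[Theorem 2.7(iv),(v)]{BM},
which is the closest earlier result known to us. That graph need not be weakly
closed. Our observation is that the inequality also holds off the graph, so that
it can be applied to a weak cluster point about which nothing is yet known.

\section{Weak convergence of the alternating split Bregman algorithm}

We use three textbook facts about a proper, convex, lower semicontinuous
function $h$ on a Hilbert space; see \cite{BC}.
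\begin{enumerate}
\item[(F1)] The conjugate $h^*$ is proper, convex and lower semicontinuous, and
$h^{**}=h$. One has $h(x)+h^*(p)\ge\langle p,x\rangle$, and equality is
equivalent to $p\in\partial h(x)$ and to $x\in\partial h^*(p)$.
\item[(F2)] If $p\in\partial h(x)$ and $p'\in\partial h(x')$, then
$\langle p-p',x-x'\rangle\ge0$.
\item[(F3)] If $q$ is convex and differentiable, then $x$ minimizes $h+q$ if and
only if $-\nabla q(x)\in\partial h(x)$. If $q$ is also strongly convex, there is
exactly one minimizer.
\end{enumerate}
By (F3), one step of the algorithm leads from $z=(b,d)$, through the minimizer
$u$, to $z^+=(b^+,d^+)$ exactly when
\begin{equation}\label{step}
-\lambda L^*(b+Lu-d)\in\partial g(u),\qquad
\lambda b^+\in\partial f(d^+),\qquad b^++d^+=b+Lu .
\end{equation}
We give $H_2\times H_2$ the norm $\|z\|^2=\|b\|^2+\|d\|^2$, and write $\Delta$
for the difference between two values of a variable. If two pairs $z=(b,d)$ both
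satisfy $\lambda b\in\partial f(d)$, then $\langle\Delta b,\Delta d\rangle\ge0$
by (F2), that is,
\begin{equation}\label{graph}
\|\Delta z\|\le\|\Delta b+\Delta d\| .
\end{equation}

\begin{lemma}\label{key}
Any two solutions $(z,u,z^+)$ of \eqref{step} satisfy
\[
\|\Delta z^+\|^2+\|L\Delta u-\Delta d\|^2\le\|\Delta z\|^2 .
\]
\end{lemma}

\begin{proof}
Apply \eqref{graph} to the two pairs $z^+$ and expand:
\begin{align*}
\|\Delta z^+\|^2+\|L\Delta u-\Delta d\|^2
&\le\|\Delta b+L\Delta u\|^2+\|L\Delta u-\Delta d\|^2\\
&=\|\Delta z\|^2+2\langle\Delta b+L\Delta u-\Delta d,\,L\Delta u\rangle .
\end{align*}
The inner product is at most zero, by (F2) and the first inclusion in
\eqref{step}.
\end{proof}

Thus $z^+$ does not depend on the choice of $u$. When the algorithm is
everywhere defined, $Tz=z^+$ is a map of $H_2\times H_2$ into itself, and it is
\emph{nonexpansive}: $\|Tz-Tz'\|\le\|z-z'\|$. We next identify its fixed points.

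\begin{lemma}\label{fix}
A pair $(b,d)$ is fixed by $T$ if and only if $\lambda b$ solves $(D)$ and
$d=Lu$ for a solution $u$ of $(P)$. In particular, $T$ has a fixed point.
\end{lemma}

\begin{proof}
Put $p=\lambda b$. For $z^+=z$, the system \eqref{step} reads $d=Lu$,
$-L^*p\in\partial g(u)$, $p\in\partial f(Lu)$. By (F1), these inclusions are the
cases of equality in
\[
g(u)+g^*(-L^*p)\ge-\langle p,Lu\rangle,\qquad
f(Lu)+f^*(p)\ge\langle p,Lu\rangle .
\]
So both hold if and only if $g(u)+f(Lu)=-g^*(-L^*p)-f^*(p)$. As the optimal
values agree, this says that $u$ solves $(P)$ and $p$ solves $(D)$.
\end{proof}

The last ingredient is classical. We include its proof for completeness.

\begin{lemma}[Opial \cite{O}]\label{opial}
Let $T$ be a nonexpansive map of a Hilbert space into itself that has a fixed
point. If $z^{k+1}=Tz^k$ and $\|z^{k+1}-z^k\|\to0$, then $z^k$ converges weakly
to a fixed point of $T$.
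\end{lemma}

\begin{proof}
The distance from $z^k$ to any fixed point is nonincreasing, so $z^k$ is
bounded. Let $z$ be the weak limit of a subsequence. Since
$\|z^k-Tz\|\le\|z^k-z^{k+1}\|+\|z^k-z\|$, we have
\[
\|z-Tz\|^2+2\langle z^k-z,z-Tz\rangle=\|z^k-Tz\|^2-\|z^k-z\|^2\le o(1),
\]
and the limit along the subsequence gives $Tz=z$. If $z'$ is the weak limit of
another subsequence, it too is fixed, so $\|z^k-z'\|^2-\|z^k-z\|^2$ converges.
Hence $\langle z^k,z-z'\rangle$ converges. Its limit equals both
$\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$.
\end{proof}

We can now prove convergence.

\begin{theorem}\label{general}
If the algorithm is everywhere defined, then \eqref{sum} holds and
$z^k=(b^k,d^k)$ converges weakly to a fixed point of $T$.
\end{theorem}

\begin{proof}
Let $\bar z$ be a fixed point. The step from $\bar z$ to itself has $Lu=d$, so
comparing it with the step from $z^k$ in Lemma \ref{key} gives
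\begin{equation}\label{fejer}
\|Tz^k-\bar z\|^2+\|Lu^{k+1}-d^k\|^2\le\|z^k-\bar z\|^2 .
\end{equation}
Since $Tz^k=z^{k+1}$, summation yields \eqref{sum}. For $k\ge1$ we may apply
\eqref{graph} to $z^{k+1}$ and $z^k$, and obtain
\[
\|z^{k+1}-z^k\|\le\|b^{k+1}+d^{k+1}-b^k-d^k\|=\|Lu^{k+1}-d^k\|\to0 .
\]
Now apply Lemma \ref{opial}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(a) The function $G=g^*\circ(-L^*)$ is convex, lower semicontinuous, and finite
at any solution of $(D)$. Given $c$, let $p$ minimize
$G(p)+\frac1{2\lambda}\|p-\lambda c\|^2$. Then $c-p/\lambda\in\partial G(p)$, so
by (a) we have $p=\lambda(Lu+c)$ for some $u\in\partial g^*(-L^*p)$. By (F1),
$-\lambda L^*(Lu+c)\in\partial g(u)$, and by (F3), $u$ is the required
minimizer.

(b) A surjective self-adjoint operator is injective, so $L^*L$ has a bounded
inverse. Thus $(L^*L)^{-1}L^*$ is a bounded left inverse of $L$. It follows that
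$\|Lu+c\|^2$ is strongly convex in $u$, and (F3) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{prop} and Theorem \ref{general} give \eqref{sum} and the weak
limit $(\hat b,\hat d)$. By Lemma \ref{fix}, $\lambda\hat b$ solves $(D)$ and
$\hat d=L\hat u$ with $\hat u$ a solution of $(P)$. By \eqref{sum},
$Lu^k\rightharpoonup L\hat u$. Hence every weak cluster point $u$ of $u^k$
satisfies $Lu=L\hat u$, and equals $\hat u$ if $L$ is injective. In case (b),
applying the bounded left inverse of $L$ gives $u^k\rightharpoonup\hat u$.
\end{proof}

\begin{remark}
Unlike the Douglas--Rachford operator, $T$ need not be firmly nonexpansive, or
even averaged. If $H_1=H_2=\R$, $L=\Id$, $f=0$ and $g$ is the indicator function
of $\{0\}$, then $T(b,d)=(0,b)$. This map moves $(1,0)$ without bringing it
closer to the fixed point $(0,0)$.
\end{remark}

\begin{remark}
The same argument proves Svaiter's theorem \cite{S1}. Take $L=\Id$ and
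$\lambda=1$, and replace $\partial g,\partial f$ in \eqref{step} by maximal
monotone operators $A,B$ whose sum has a zero. By Minty's theorem (see
\cite{BC}), the resolvents $J_A=(\Id+A)^{-1}$ and $J_B$ are single-valued and
defined everywhere, so \eqref{step} is solved by $u=J_A(d-b)$, $d^+=J_B(b+u)$.
The fixed points of $T$ are the pairs with $b\in Bd$ and $-b\in Ad$, and the
proofs of Lemma \ref{key} and Theorem \ref{general} are unchanged. If
$d^0=J_Bx^0$ and $b^0=x^0-d^0$, then $x^k=b^k+d^k$ is the Douglas--Rachford
sequence
\[
x^{k+1}=x^k-J_Bx^k+J_A(2J_Bx^k-x^k).
\]
Hence $J_Bx^k=d^k$ converges weakly to a zero of $A+B$. Norm convergence can
fail, even when $A$ and $B$ are subdifferentials of indicator functions
\cite{BLW}.
\end{remark}

\begin{remark}\label{run}
Drop (a) and (b), and suppose only that the iterates exist for the given
$b^0,d^0$. Then \eqref{sum}, the weak convergence of $(b^k,d^k)$ and the
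optimality of $\lambda\hat b$ still hold. Indeed, let $h=(g^*\circ L^*)^*$. If
$L^*q\in\partial g(u)$, then $u\in\partial g^*(L^*q)$, so $Lu\in\partial h^*(q)$
and $q\in\partial h(Lu)$. Every solution of \eqref{step} therefore remains one
when $(g,L,u)$ is replaced by $(h,\Id,Lu)$. The problem of minimizing $h+f$ has
the same dual $(D)$ and satisfies (b). It inherits a fixed point, and so
satisfies the standing assumption by the computation in Lemma \ref{fix}. It
remains to apply Theorem \ref{main} to this problem.
\end{remark}

\section{The approximate algorithm}

Nonexpansiveness also takes care of computational errors. We use the error model
of \cite[Section 3]{MN}, with tolerances $\alpha_k,\beta_k\ge0$.

\medskip
\noindent\textbf{Approximate alternating split Bregman algorithm.}
Choose $b^0,d^0\in H_2$. For $k\ge0$:
\begin{enumerate}
\item take $u^{k+1}$ with $\|Lu^{k+1}-Lu^{k+1}_{ex}\|\le\alpha_k$, where
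$u^{k+1}_{ex}$ minimizes $g(u)+\frac\lambda2\|b^k+Lu-d^k\|^2$;
\item take $d^{k+1}$ with $\|d^{k+1}-d^{k+1}_{ex}\|\le\beta_k$, where
$d^{k+1}_{ex}$ minimizes $f(d)+\frac\lambda2\|b^k+Lu^{k+1}-d\|^2$;
\item put $b^{k+1}=b^k+Lu^{k+1}-d^{k+1}$.
\end{enumerate}

The next statement contains Theorem 3.2 and Corollary 3.3 of \cite{MN}. Its
proof restarts the exact iteration from a late iterate, a standard device for
nonexpansive maps; see for example \cite{Le}.

\begin{theorem}
Assume {\rm(a)} or {\rm(b)}, and let $\sum_k(\alpha_k+\beta_k)<\infty$. Then all
conclusions of Theorem \ref{main} hold for the approximate algorithm.
\end{theorem}

\begin{proof}
Let $z^k=(b^k,d^k)$. The pair $(b^k+Lu^{k+1}-d^{k+1}_{ex},\,d^{k+1}_{ex})$ is
within $\sqrt2\,\beta_k$ of $z^{k+1}$, and by \eqref{graph} it is within
$\alpha_k$ of $Tz^k$. Hence
$\|z^{k+1}-Tz^k\|\le\varepsilon_k:=\alpha_k+\sqrt2\,\beta_k$. Since $T$ is
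nonexpansive,
\[
\|z^{n+j}-T^jz^n\|\le\delta_n:=\sum_{k\ge n}\varepsilon_k
\qquad(n,j\ge0).
\]
By Theorem \ref{general}, $T^jz^n$ converges weakly to a fixed point $y_n$ as
$j\to\infty$. So $z^k$ is bounded, and each of its weak cluster points is within
$\delta_n$ of $y_n$ for every $n$. As $\delta_n\to0$, there is only one cluster
point, the norm limit of $y_n$, and it is fixed because $T$ is continuous. Thus
$z^k$ converges weakly to a fixed point $\hat z$.

Let $M=\sup_k\|z^k-\hat z\|$. Inequality \eqref{fejer} for the exact step from
$z^k$ gives
\begin{align*}
\|Lu^{k+1}_{ex}-d^k\|^2&\le\|z^k-\hat z\|^2-\|Tz^k-\hat z\|^2\\
&\le\|z^k-\hat z\|^2-\|z^{k+1}-\hat z\|^2+2M\varepsilon_k .
\end{align*}
Summing, and using $\sum_k\alpha_k^2<\infty$, we obtain \eqref{sum}. The other
conclusions follow from Lemma \ref{fix} and \eqref{sum}, exactly as in the proof
of Theorem \ref{main}.
\end{proof}

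\end{document}
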